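# Round complexity of decentralised event detection in periodic planar sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yuan, Ling and Tian proved that their decentralised event detection algorithm converges when the influence matrix is strictly diagonally dominant, and observed that this assumption can be relaxed. We determine how far any algorithm can relax it. The setting is an infinite periodic planar network with finite-range influence and at most $k$ events of amplitude between 1 and 2. Without noise, the optimal worst-case number of communication rounds is $O(1)$, $\Theta(\sqrt k)$, $\Theta(k)$ or infinite, and the zeros of one determinant decide which. The proof characterises the periodic finite-range difference equations in the plane whose nonzero solutions all have support of positive density. Noise can change the exponent. With one sensor per cell and a regular zero curve of nonvanishing curvature, the largest tolerable noise has order $k^{-3/4}$. Below that level, polynomially small noise raises the optimal number of rounds from $k^{1/2}$ to $k^{2/3}$, up to a factor $(\log k)^{1/3}$.

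**Keywords:** wireless sensor network; event detection; round complexity; lower bound; discrete unique continuation.

## 1 Introduction

In decentralised event detection, each node of a wireless sensor network must decide whether an event has occurred at its position. Its measurement mixes the influences of all nearby events, and it can talk only to its neighbours. Each communication round costs time and energy, so it matters how few rounds suffice.

Yuan et al. (2015) model the measurements as $\mathbf b=\mathbf F\mathbf c+\mathbf e$, where the event vector $\mathbf c$ is sparse and nonnegative. They propose a decentralised linear programming (DLP) algorithm and prove that it converges when $\mathbf F$ is strictly diagonally dominant. In their experiments it also converges for some matrices that are not, including one from structural health monitoring (SHM). One may therefore hope that sparsity can replace diagonal dominance while the number of rounds stays small.

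This paper finds the limit of such improvements for periodic planar networks with at most $k$ events of amplitude in $[1,2]$. Let $\Sigma$ be the set of frequencies at which the symbol of $\mathbf F$ is singular. Without noise, the optimal number of rounds is

- $O(1)$ if $\Sigma$ is empty;
- $\Theta(\sqrt k)$ if $\Sigma$ is nonempty and contains no closed line;
- $\Theta(k)$ if $\Sigma$ contains a closed line but not all frequencies;
- infinite, for large $k$, if $\Sigma$ contains all frequencies.

We treat noise when there is one sensor per cell and $\Sigma$ is a regular curve whose largest order of contact with a tangent is $m<\infty$. For noise $k^{-a}$ with fixed $a>1-1/(2m)$, the optimal number of rounds is $k^{m/(m+1)}$ up to a logarithmic factor. The lower bounds allow unlimited messages and computation. A local linear program attains all the upper bounds.

The first case is essentially known. Inverses of well-conditioned banded matrices decay exponentially (Demko et al., 1984), and Cheng et al. (2019) build distributed reconstruction on this kind of stability. Our lower bounds use the usual indistinguishability principle for local algorithms (Linial, 1992). The locality bounds of Kuhn et al. (2006) for linear programs concern objective values rather than individual coordinates. In centralised deconvolution, Morgenshtern and Candès (2016) recover positive sources by a feasibility program, and Felzenszwalb (2024) derives sharp sparsity limits for box kernels from their null vectors. We know of no earlier determination of the number of rounds when $\Sigma\neq\emptyset$.

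The $O(\sqrt k)$ bound needs a unique continuation theorem: a solution that is nonzero at the centre of a box must be nonzero on a fixed fraction of the box. Buhovsky et al. (2022) proved this for the Laplacian on $\mathbb Z^2$, and Li and Zhang (2022) for a three-term relation on the triangular lattice. Bou-Rabee et al. (2023) proved it for Laplacians with arbitrary positive conductances on periodic planar graphs, and gave a counterexample with crossing edges. Their proof uses planarity and the maximum principle, which influence matrices lack in general. Proposition 2 gives a necessary and sufficient condition for every finite-range operator with periodic coefficients in two dimensions. Its proof uses a commutator identity that Wang (2026, Lemma 4.4) proved for the lattice Laplacian. We combine it with elimination and with a covering argument in the spirit of Buhovsky et al.

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 contains the main results. Sections 5 and 6 apply them to the two influence models of Yuan et al., and Section 7 concludes. The longer proofs are in the appendices.

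## 2 Problem formulation

We write $|n|$ for the maximum norm on $\mathbb Z^2$. For real $s$, let $Q(z,s)=\{n\in\mathbb Z^2:|n-z|\le s\}$ and $Q_s=Q(0,s)$.

**(A1)** *The field consists of cells $n\in\mathbb Z^2$, each holding $q$ sensors. The communication graph is connected, is invariant under translation of the cells, and has links of bounded length.*

A vector $\mathbf u$ indexed by sensors is thus a map $\mathbb Z^2\to\mathbb R^q$. We write $u_v$ for its entry at sensor $v$, and $u^1,\dots,u^q$ for its component functions.

**(A2)** *Influence is periodic and has finite range $R\ge1$:*
$$(\mathbf F\mathbf c)(n)=\sum_{a\in Q_R}F_a\,\mathbf c(n+a).$$
*The $q\times q$ matrices $F_a$ are nonnegative, $F_{-a}=F_a^T$, and $F_0$ has unit diagonal.*

**(A3)** *The vector $\mathbf c$ has at most $k$ nonzero entries, each in $[1,2]$. The measurements are $\mathbf b=\mathbf F\mathbf c+\mathbf e$ with $\|\mathbf e\|_\infty\le\varepsilon$.*

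Each sensor knows $\mathbf F$, $k$, $\varepsilon$ and its own measurement. In one round it may send arbitrary messages to its neighbours. Let $T(k,\varepsilon)$ be the least number of rounds in which some algorithm lets every sensor $v$ decide whether $c_v>0$, for all inputs obeying (A3). If there is no such algorithm, set $T(k,\varepsilon)=\infty$.

Throughout, $C$ and $\kappa$ are large and small positive constants that depend only on $\mathbf F$ and the communication graph. They may change from line to line. By (A1), a sensor in cell $0$ can collect all measurements from $Q_t$ in $C(t+1)$ rounds, and it learns nothing from outside $Q_t$ in $\kappa t$ rounds.

For a Laurent polynomial $h=\sum h_ax^a$ in $x=(x_1,x_2)$, put $(h(S)u)(n)=\sum h_au(n+a)$. Define
$$F(x)=\sum_aF_ax^a,\qquad p=\det F(x),\qquad \varphi(\xi)=p(e^{i\xi_1},e^{i\xi_2}).$$
The function $\varphi$ is real. Let $\Sigma$ be its zero set in $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Strict diagonal dominance implies $\Sigma=\emptyset$. Multiplying by the adjugate of $F(x)$ shows that
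$$|\mathbf F\mathbf u|\le2\varepsilon\text{ on }Q_t\quad\Longrightarrow\quad|p(S)u^j|\le C\varepsilon\text{ on }Q_{t-qR}\text{ for every }j.\tag{1}$$

All our lower bounds come from the following lemma.

**Lemma 1:** *Let $\mathbf u$ be real with at most $k$ nonzero entries. Suppose that $\|\mathbf u\|_\infty=u_v=1$ for a sensor $v$ in cell $0$, and that $|\mathbf F\mathbf u|\le2\varepsilon$ on $Q_t$. Then $T(k,\varepsilon)\ge\kappa t$. If the last bound on $\mathbf F\mathbf u$ holds everywhere, even a fusion centre cannot decide whether $c_v>0$.*

*Proof:* Let $\mathbf s$ be the indicator of $\operatorname{supp}\mathbf u\setminus\{v\}$, and let $\mathbf u^\pm$ be the positive and negative parts of $\mathbf u$. Both $\mathbf c=\mathbf u^++\mathbf s$ and $\mathbf c'=\mathbf u^-+\mathbf s$ obey (A3), with $c_v=1$ and $c'_v=0$. On $Q_t$, add the noise $-\mathbf F\mathbf u/2$ to $\mathbf F\mathbf c$ and the noise $\mathbf F\mathbf u/2$ to $\mathbf F\mathbf c'$. The measurements then agree on $Q_t$. □

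The infinite lattice only removes boundary effects. The lower bounds hold in any finite portion that contains the examples, and the algorithm below works at any sensor whose window lies inside the network.

## 3 Decentralised algorithm

Let $\varepsilon<1/2$. We restrict the linear program of Yuan et al. to a window and to the sensors with large readings. By periodicity it suffices to describe a sensor in cell $0$.

---

**Algorithm 1** Local linear program with radius $t$, for sensor $v$ in cell $0$

1. Collect $\mathbf b$ on $Q_{t+R}$. Let $\mathcal C$ be the set of sensors there whose measurement exceeds $1/2$.
2. Minimise $\mathbf 1^T\mathbf z$ over $\mathbf z$ supported on $\mathcal C$, subject to $0\le\mathbf z\le2$ and $|\mathbf F\mathbf z-\mathbf b|\le\varepsilon$ on $Q_t$.
3. Report an event if and only if $z_v>1/2$.

---

Every event in the window lies in $\mathcal C$, so the restriction of $\mathbf c$ to $Q_{t+R}$ is feasible. Every sensor in $\mathcal C$ is influenced by some event, so $|\mathcal C|\le q(2R+1)^2k$. The difference $\mathbf u$ between $\mathbf z$ and the restriction of $\mathbf c$ therefore satisfies
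$$|\operatorname{supp}\mathbf u|\le Ck,\qquad\|\mathbf u\|_\infty\le2,\qquad|\mathbf F\mathbf u|\le2\varepsilon\text{ on }Q_t.\tag{2}$$
Hence Algorithm 1 is correct whenever (2) forces $|u^j(0)|<1/2$ for all $j$.

## 4 Round complexity of event detection

We first determine how sparse a local solution of $\mathbf F\mathbf u=0$ can be. We then find the number of rounds without noise, and finally with noise.

A *line factor* is a Laurent polynomial $x^a-\alpha$, where $a\in\mathbb Z^2$ has coprime entries and $\alpha\in\mathbb C\setminus\{0\}$.

**Proposition 2:** *Let $F(x)$ be any square matrix of complex Laurent polynomials in two variables, and let $p=\det F(x)$.*

*(i) Suppose that $p\ne0$ and no line factor divides $p$. Then there is $\kappa>0$ such that, for all $t\ge1$, every complex $\mathbf u$ with $F(S)\mathbf u=0$ on $Q_t$ and $\mathbf u(0)\ne0$ is nonzero in at least $\kappa t^2$ cells of $Q_t$.*

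*(ii) If a line factor $x^a-\alpha$ divides $p$, then $F(S)\mathbf u=0$ has a nonzero solution on $\mathbb Z^2$ supported in a strip. When $|\alpha|=1$, its entries have only finitely many different moduli. If $p=0$, there is a nonzero solution of finite support.*

*Proof:* Part (i) is proved in Appendix A.

For (ii), change the basis of $\mathbb Z^2$ so that $a=(1,0)$. Then $\det F(\alpha,y)$ vanishes identically. Clearing denominators in a null vector over $\mathbb C(y)$ gives a nonzero polynomial vector $w(y)=\sum w_jy^j$ with $F(\alpha,y)w(y)=0$. Put $\mathbf u(n)=\alpha^{n_1}w_{-n_2}$. Then $(F(S)\mathbf u)(n)$ is $\alpha^{n_1}$ times the coefficient of $y^{-n_2}$ in $F(\alpha,y)w(y)$, and so is zero.

If $p=0$, take a nonzero polynomial null vector $\sum w_nx^n$ of $F(x)$ and put $\mathbf u(n)=w_{-n}$. This last construction is standard (Kuchment, 2005). □

A *closed line* is a set $\{\xi\in\mathbb T^2:a\cdot\xi\equiv\beta \pmod{2\pi}\}$, where $a$ has coprime entries. The same change of basis shows that $\Sigma$ contains this line exactly when $x^a-e^{i\beta}$ divides $p$.

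**Proposition 3:** *Assume (A1)–(A3).*

*(a) If $\Sigma=\emptyset$, then $T(k,\varepsilon)\le C$ for all $k$ and all $\varepsilon\le\kappa$.*

*(b) If $\Sigma$ is nonempty and contains no closed line, then $T(k,0)=\Theta(\sqrt k)$ as $k\to\infty$.*

*(c) If $\Sigma$ contains a closed line and $\Sigma\ne\mathbb T^2$, then $T(k,0)=\Theta(k)$ as $k\to\infty$.*

*(d) If $\Sigma=\mathbb T^2$, then $T(k,0)=\infty$ for all large $k$.*

*Algorithm 1 attains the upper bounds.*

*Proof:* *Step 1. Lower bounds.* In (b), take $\xi\in\Sigma$, a nonzero null vector $w$ of $F(e^{i\xi_1},e^{i\xi_2})$, and the plane wave $e^{in\cdot\xi}w$. In (c) and (d), take the solutions from Proposition 2(ii), with $|\alpha|=1$ in (c).

In each case, scale and translate the solution so that an entry of largest modulus equals $1$ and lies in cell $0$. Then take its real part. In (b) and (c), set it to zero outside $Q_{t+R}$, which preserves the equation on $Q_t$. The three vectors have $O(t^2)$, $O(t)$ and $O(1)$ nonzero entries, respectively. Lemma 1 gives the lower bounds.

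*Step 2. Upper bound in (a).* Let $g$ be a Laurent polynomial with no zero on $|x_1|=|x_2|=1$. The Fourier coefficients $\gamma_n$ of $1/g$ decay exponentially, and $u(0)=\sum_n\gamma_n(g(S)u)(n)$ for every bounded $u$. Hence
$$|u(0)|\le C\max_{Q_s}|g(S)u|+Ce^{-\kappa s}\|u\|_\infty.\tag{3}$$
With $g=p$, (1)–(3) give $|u^j(0)|\le C\varepsilon+Ce^{-\kappa t}$. This proves (a).

*Step 3. Upper bound in (b).* Write $p=gh$, where $g$ is a product of line factors and $h$ has none. No factor of $g$ has $|\alpha|=1$, so (3) applies to $g$.

Let $\mathbf u$ satisfy (2) with $\varepsilon=0$, and put $t'=t-qR$. The function $w=g(S)u^j$ has at most $Ck$ nonzero values, and $h(S)w=0$ on $Q_{t'}$ by (1). If $w(z)\ne0$ for some $z\in Q_{t'/2}$, Proposition 2(i) on $Q(z,t'/2)$ gives $\kappa t'^2\le Ck$. So once $t\ge C\sqrt k$, the function $w$ vanishes on $Q_{t'/2}$. Then (3) gives $|u^j(0)|\le Ce^{-\kappa t}<1/2$.

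*Step 4. Upper bound in (c).* Again $p(S)u^j=0$ on $Q_{t'}$. Let $a^*$ be the lexicographically smallest exponent of $p$. Suppose that $u^j(n)\ne0$ and $n-a^*\in Q_{t'}$. The equation at $n-a^*$ yields another nonzero value, at a lexicographically larger point within distance $2qR$ of $n$. If $u^j(0)\ne0$, repeating this gives at least $\kappa t$ distinct nonzero values. That contradicts (2) when $t\ge Ck$. □

**Remark 1:** These lower bounds also apply to solving the linear program of Yuan et al. In cases (b) and (c), with zero noise and zero tolerance, its only feasible point is $\mathbf c$. Indeed, $\mathbf z\ge0$ and $\mathbf F\mathbf z=\mathbf b$ imply $\mathbf z\le\mathbf b$, and $\mathbf F$ is injective on finitely supported vectors because $p\neq0$. Any method that computes each coordinate with error below $1/2$ therefore needs $\Omega(\sqrt k)$ or $\Omega(k)$ rounds, respectively.

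We now allow noise. Let $q=1$, and suppose that $\Sigma$ is *regular*, meaning that it is nonempty and $\nabla\varphi\ne0$ on it. Near each of its points, $\Sigma$ is the graph of an analytic function of one coordinate. The *order of contact* at that point is the least $j\ge2$ for which the $j$th derivative of this function is nonzero. Let $m$ be the largest order of contact on $\Sigma$. Thus $m=2$ means that the curvature never vanishes.

**Proposition 4:** *Assume (A1)–(A3) with $q=1$, $\Sigma$ regular and $m<\infty$. For all large $k$ the following hold.*

*(i) If $\varepsilon\le\kappa k^{-1+1/(2m)}$, then Algorithm 1 gives $T(k,\varepsilon)\le Ck^{m/(m+1)}$.*

*(ii) If $0<\varepsilon<1/2$, then*
$$T(k,\varepsilon)\ge\kappa\,k^{m/(m+1)}\big(\log(1/\varepsilon)\big)^{-(m-1)/(m+1)}.$$

*(iii) If $\varepsilon\ge Ck^{-1/2-1/(2m)}$, then detection is impossible even with a fusion centre.*

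*Proof:* See Appendix B. □

**Remark 2:** Under these assumptions $\Sigma$ contains no closed line, so $T(k,0)=\Theta(\sqrt k)$. Yet $T(k,k^{-a})=k^{m/(m+1)+o(1)}$ for every fixed $a>1-1/(2m)$, however large. An exact null vector must occupy a fixed fraction of the window, whereas an approximate one can be a narrow beam.

## 5 Gaussian influence model

To compare the DLP algorithm with these limits, we record when it converges in the noise-free case with tolerance $\theta=0$. With $\mathbf A=\mathbf F-\mathbf I$, its iterates are
$$\mathbf z^{(0)}=0,\qquad \mathbf z^{(i+1)}=[\mathbf b-\mathbf A\mathbf z^{(i)}]^+.$$

**Proposition 5:** *Let $\mathbf b=\mathbf F\mathbf c$, where $\mathbf c\ge0$ has finite nonempty support $\mathcal E$. Let $\mathbf M$ be the principal submatrix of $\mathbf A^2$ on $\mathcal E$. The iterates converge to $\mathbf c$ if $\mathbf M$ has spectral radius less than $1$. Otherwise they do not converge.*

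*Proof:* Put $\mathbf d^{(i)}=\mathbf c-\mathbf z^{(2i)}$. Induction gives $0\le\mathbf d^{(i)}\le\mathbf c$ and
$$\mathbf z^{(2i+1)}=\mathbf c+\mathbf A\mathbf d^{(i)},\qquad\mathbf d^{(i+1)}=\min\{\mathbf c,\mathbf A^2\mathbf d^{(i)}\}.$$
If the spectral radius is less than $1$, then $\mathbf d^{(i)}\le\mathbf M^i\mathbf c\to0$ on $\mathcal E$. Otherwise, the Perron–Frobenius theorem gives a nonzero $\mathbf y$ with $0\le\mathbf y\le\mathbf c$ and $\mathbf M\mathbf y\ge\mathbf y$. Then $\mathbf d^{(i)}\ge\mathbf y$ for all $i$. The even iterates are at most $\mathbf c-\mathbf y$, while the odd ones are at least $\mathbf c$. □

Yuan et al. simulate a truncated Gaussian influence $e^{-d^2/\sigma^2}$ on a grid. We take unit spacing and truncate to the $3\times3$ block. With $f=e^{-1/\sigma^2}$,
$$\varphi(\xi)=(1+2f\cos\xi_1)(1+2f\cos\xi_2).$$

**Corollary 6:** *For this kernel, $T(k,0)=O(1)$ if $\sigma^2<1/\ln2$, and $T(k,0)=\Theta(k)$ if $\sigma^2\ge1/\ln2$.*

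*Proof:* The set $\Sigma$ is empty if $f<1/2$. Otherwise it is a nonempty finite union of closed lines. Apply Proposition 3. □

For a single event, $\mathbf M$ is the number $(1+2f^2)^2-1$. This kernel therefore has three distinct thresholds.

| Property | Exact condition | Threshold for $\sigma^2$ |
|---|---|---|
| Strict diagonal dominance | $(1+2f)^2<2$ | $0.635$ |
| Noise-free DLP with $\theta=0$ converges for one event | $(1+2f^2)^2<2$ | $1.270$ |
| Some algorithm needs only $O(1)$ rounds | $f<1/2$ | $1.443$ |

The first two are close to the values $0.65$ and $1.2$ that Yuan et al. report in their simulation study. From the third on, every algorithm needs a number of rounds linear in the number of events.

## 6 Structural health monitoring

In the SHM example of Yuan et al., each sensor has four neighbours, on which a unit event has influence about $e^{-1}$. Their model sets influence to zero beyond the neighbours. We consider this four-neighbour kernel on the infinite grid, with a general neighbour influence $f>0$:
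$$\varphi(\xi)=1+2f(\cos\xi_1+\cos\xi_2).$$
It is strictly diagonally dominant exactly when $f<1/4$.

**Corollary 7:** *For this kernel, $T(k,0)=O(1)$ if $f<1/4$, and $T(k,0)=\Theta(\sqrt k)$ if $f\ge1/4$. If $f>1/4$, the largest noise that permits detection has order $k^{-3/4}$. In that case, for every fixed $a>3/4$ there is $\kappa_a>0$ such that, for large $k$,*
$$\kappa_a\frac{k^{2/3}}{(\log k)^{1/3}}\le T(k,k^{-a})\le Ck^{2/3}.$$

*Proof:* The set $\Sigma$ is empty for $f<1/4$ and is a single point for $f=1/4$. Let $f>1/4$ and put $y_i=\cos\xi_i$. Then $\Sigma$ is nonempty, and on it $y_1+y_2=-1/(2f)\in(-2,0)$, so $y_1y_2\ne1$. Writing partial derivatives as subscripts,
$$\varphi_{11}\varphi_2^2-2\varphi_{12}\varphi_1\varphi_2+\varphi_{22}\varphi_1^2=-8f^3(y_1+y_2)(1-y_1y_2)\ne0.$$
So neither the gradient nor the curvature vanishes on $\Sigma$. Apply Propositions 3 and 4 with $m=2$. □

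For this kernel, then, diagonal dominance cannot be relaxed at all if the number of rounds is to be independent of $k$. The SHM value $f=e^{-1}$ lies beyond the threshold.

This is consistent with the successful experiment of Yuan et al., which has two adjacent damages. For that pattern Proposition 5 gives $\mathbf M=4e^{-2}\mathbf I$, whose spectral radius is below $1$. For four damages at $(\pm1,0)$ and $(0,\pm1)$, every row of $\mathbf M$ sums to $9e^{-2}>1$. The noise-free iteration with $\theta=0$ then fails to converge.

## 7 Conclusion

For periodic planar networks under (A1)–(A3), a number of rounds independent of $k$ is possible exactly when the symbol is nowhere singular. Otherwise, noise-free detection takes $\Theta(\sqrt k)$ or $\Theta(k)$ rounds, or is impossible.

The results with noise are less complete. They require one sensor per cell and a regular zero curve with $m<\infty$. For polynomially small noise the round bounds differ by a logarithmic factor, and the two noise thresholds match only when $m=2$. All bounds are worst-case and count rounds rather than transmitted bits.

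## Appendix A

**Notations:** Divisibility refers to the unique factorisation domain $\mathbb C[x_1^{\pm1},x_2^{\pm1}]$. A Laurent polynomial $g$ has *range* $r$ if its exponents lie in $Q_r$. In that case, $u=0$ on $Q_s$ implies $g(S)u=0$ on $Q_{s-r}$. An irreducible Laurent polynomial with collinear exponents is a monomial times a line factor.

### I. Preliminary: an empty box can be doubled

**Lemma 8:** *Let $h$ be irreducible, with range $r\ge1$ and non-collinear exponents. Put $\eta=1/(2592r^4)$ and let $s>0$. Suppose that $h(S)u=0$ on $Q_s$ and that $u$ has at most $\eta s^2$ nonzero values in $Q_s$. If $u=0$ on $Q_{s/4}$, then $u=0$ on $Q_{s/2}$.*

*Proof:* *Step 1. A polynomial vanishing on the support.* Let $D_0=\lfloor s/(36r^2)\rfloor$. The polynomials in $(n_1,n_2)$ of degree at most $D_0$ form a space of dimension greater than $(D_0+1)^2/2>\eta s^2$. So some nonzero polynomial $P$, of degree $D\le D_0$, satisfies $Pu=0$ on $Q_s$. If $D=0$ we are done. Assume $D\ge1$, and let $P_D$ be the homogeneous part of degree $D$.

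*Step 2. A second difference equation.* Let $H=h(S)$ and $h^{[i]}=x_i\,\partial h/\partial x_i$. Regard polynomials in $n$ as multiplication operators, and consider the derivation $\Delta(X)=HX-XH$. Direct calculation gives
$$\Delta(n_i)=h^{[i]}(S),\qquad\Delta(h^{[i]}(S))=0.$$
By the Leibniz rule, $\Delta^D(P)=D!\,g(S)$, where $g=P_D(h^{[1]},h^{[2]})$ has range $Dr$. On the other hand,
$$\Delta^D(P)u=\sum_{j=0}^D(-1)^j\binom DjH^{D-j}PH^ju.$$
Each term vanishes on $Q_{s-Dr}$. For $j=0$ this follows from $Pu=0$, and for $j\ge1$ from $Hu=0$. Hence $g(S)u=0$ on $Q_{s-Dr}$.

*Step 3. The two equations are coprime.* The binary form $P_D$ is a product of linear forms. If $h$ divided $g$, then, as $h$ is prime, we would have
$$\beta_1h^{[1]}+\beta_2h^{[2]}=wh$$
for some $(\beta_1,\beta_2)\ne0$ and some Laurent polynomial $w$. Every exponent on the left is an exponent of $h$. Newton polygons add under multiplication, so $w$ is a constant, possibly zero. Comparing coefficients gives $\beta_1a_1+\beta_2a_2=w$ for every exponent $a$ of $h$. The real or the imaginary part of this equation puts these exponents on a line, a contradiction. So $h\nmid g$, and in particular $g\ne0$.

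*Step 4. Elimination.* Multiply $h$ and $g$ by monomials to obtain ordinary polynomials $\tilde h,\tilde g$ that are divisible by neither variable. They are coprime, and their degrees in each variable are at most $2r$ and $2Dr$. Both $\tilde h(S)u$ and $\tilde g(S)u$ vanish on $Q_{s-2Dr}$.

Put $\ell=8Dr^2$. Taking the resultant with respect to $x_2$ gives a nonzero polynomial
$$B_1(x_1)=U\tilde h+V\tilde g.$$
By the Sylvester determinant, $B_1$, $U$ and $V$ have degree at most $\ell$ in each variable. (If $\tilde g$ does not involve $x_2$, take $B_1=\tilde g$.) Eliminating $x_1$ gives a nonzero $B_2(x_2)$ in the same way. Since $18Dr^2\le s/2$,
$$B_1(S)u=B_2(S)u=0\quad\text{on }Q_{s-10Dr^2}\supseteq Q_{s/2+\ell}.$$

Solve the first equation for its highest term, and then for its lowest term. Each value of $u$ in $Q_{s/2}$ is thus a linear combination of the $\ell$ values to its left, and also of the $\ell$ values to its right. Since $\ell\le s/4$, we have $u=0$ on $Q_\ell$. Moving outwards along rows gives $u(n)=0$ for $|n_1|\le s/2$ and $|n_2|\le\ell$. The same argument with $B_2$ along columns gives $u=0$ on $Q_{s/2}$. □

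### II. Proof of Proposition 2(i)

The claim is trivial for bounded $t$, because cell $0$ is in the support. We may therefore take $t$ large.

*Step 1. One irreducible equation.* Let $h$ be as in Lemma 8, with $h(S)u=0$ on $Q_t$ and $u(0)\ne0$. For $z\in Q_{t/3}$, let $d(z)\le t/3$ be the distance from $z$ to $\operatorname{supp}u$. Put $s(z)=2d(z)$ if $d(z)\ge1$, and $s(z)=1/2$ otherwise.

The box $Q(z,s(z))$ lies in $Q_t$ and contains at least $\eta s(z)^2$ points of the support. This is clear if $d(z)=0$. Otherwise $u$ vanishes on $Q(z,s(z)/4)$ but not on $Q(z,s(z)/2)$, and the bound follows from Lemma 8.

Go through these boxes in order of decreasing radius, and keep each one that is disjoint from those already kept. Call the kept boxes $Q(z_i,s_i)$. Every $z\in Q_{t/3}$ lies in some $Q(z_i,2s_i)$. Since $s_i\ge1/2$,
$$t^2/9\le|Q_{t/3}|\le\sum_i(4s_i+1)^2\le36\sum_is_i^2.$$
So $Q_t$ contains at least $\eta t^2/324$ points of the support.

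*Step 2. One general equation.* Let $h\ne0$ have no line factor. We use induction on its number of irreducible factors. If $h$ is a monomial, the equation forces $u(0)=0$ for large $t$, and there is nothing to prove.

Otherwise write $h=h'h''$ with $h'$ irreducible, and put $w=h''(S)u$. Then $h'(S)w=0$ on $Q_t$. If $w=0$ on $Q_{t/2}$, apply the induction hypothesis to $h''$. If $w(z)\ne0$ for some $z\in Q_{t/2}$, Step 1 gives $\kappa t^2$ nonzero values of $w$ in $Q(z,t/4)$. Each lies within a bounded distance of a nonzero value of $u$, which is in $Q_t$ for large $t$. The claim follows with a smaller $\kappa$.

*Step 3. Systems.* Choose $j$ with $u^j(0)\ne0$. Multiplication by the adjugate gives $p(S)u^j=0$ on $Q_{t-C}$. Apply Step 2 with $h=p$. □

## Appendix B

Throughout this appendix the assumptions of Proposition 4 hold.

### I. Preliminary: a decay estimate

Let $\chi$ be smooth and supported in $[-2,2]$. For $s\ge0$, the operator $\int\chi(\tau)e^{is\tau\mathbf F}d\tau$ is convolution with
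$$E_s^\chi(n)=\frac1{4\pi^2}\int_{\mathbb R}\int_{\mathbb T^2}\chi(\tau)\,e^{i(s\tau\varphi(\xi)+n\cdot\xi)}\,d\xi\,d\tau.$$
We estimate this kernel by standard oscillatory integral methods. We use van der Corput's lemma (Stein, 1993, Chapter VIII, §1.2): if $\Phi$ is real and smooth, $j\ge2$, and $|\Phi^{(j)}|\ge\lambda>0$ on an interval, then on that interval
$$\Big|\int e^{i\Phi}a\Big|\le C_j\lambda^{-1/j}\big(\|a\|_\infty+\|a'\|_1\big).$$

**Lemma 9:** *Let $C_1=4eR\varphi(0)$. The following hold, with constants that may also depend on $\chi$.*

*(a) $|E_s^\chi(n)|\le C$ always, and $|E_s^\chi(n)|\le Ce^{-|n|/(2R)}$ for $|n|\ge C_1s$.*

*(b) If $\chi=0$ on $(-1,1)$, then $|E_s^\chi(n)|\le Cs^{-1-1/m}$ for all $n$ and all $s\ge1$.*

*(c) If $\chi(0)=1$, then $sE_s^\chi(0)$ tends to a positive limit as $s\to\infty$.*

*Proof:* The first bound in (a) is immediate. The kernel of $\mathbf F^j$ is supported in $Q_{jR}$ and bounded by $\varphi(0)^j$. For $|\tau|\le2$, the kernel of $e^{is\tau\mathbf F}$ at $n$ is therefore bounded by
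$$\sum_{j\ge|n|/R}\frac{(2s\varphi(0))^j}{j!}\le\exp\big(2es\varphi(0)-|n|/R\big).$$
This proves (a).

By compactness, there is $\lambda_0>0$ such that $\nabla\varphi\ne0$ on $\{|\varphi|\le\lambda_0\}$ and this set is covered by finitely many charts of the following kind. After possibly swapping coordinates, the curves $\varphi=\lambda$ are graphs $\xi_2=\omega_\lambda(\xi_1)$, with $|\omega_\lambda^{(j)}|\ge\kappa$ for some $2\le j\le m$.

Let $\zeta$ be smooth, supported in $(-\lambda_0,\lambda_0)$, and equal to $1$ near $0$. The function $\hat\chi(y)=\int\chi(\tau)e^{i\tau y}d\tau$ decays rapidly, so inserting $\zeta(\varphi(\xi))$ into the definition of $E_s^\chi$ changes it by $O(s^{-2})$. The coarea formula then gives
$$E_s^\chi(n)=\int\hat\chi(s\lambda)\zeta(\lambda)\mu_n(\lambda)\,d\lambda+O(s^{-2}),\qquad\mu_n(\lambda)=\frac1{4\pi^2}\int_{\varphi=\lambda}\frac{e^{in\cdot\xi}}{\|\nabla\varphi\|_2},\tag{4}$$
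where the last integral is with respect to arc length. Substituting $y=s\lambda$ shows that $sE_s^\chi(0)\to2\pi\chi(0)\mu_0(0)$. This proves (c).

For (b), first let $|n|\le\kappa_0s$, with $\kappa_0$ a small constant. For $1\le|\tau|\le2$, the gradient $\tau\nabla\varphi+n/s$ is bounded away from zero on the support of $\zeta(\varphi)$. Two integrations by parts in $\xi$ give $E_s^\chi(n)=O(s^{-2})$.

Now let $|n|>\kappa_0s$. A partition of unity writes $\mu_n(\lambda)$ as a finite sum of integrals with phase $n_1\xi_1+n_2\omega_\lambda(\xi_1)$ and uniformly smooth, compactly supported amplitudes. If $|n_1|\ge(1+2\sup|\omega_\lambda'|)|n_2|$, one integration by parts gives $O(|n|^{-1})$. Otherwise $|n_2|\ge\kappa|n|$, and van der Corput's lemma gives $O(|n|^{-1/m})$. So $|\mu_n(\lambda)|\le Cs^{-1/m}$, and (4) proves (b). □

### II. Proof of Proposition 4(i)

Let $u$ satisfy (2). Fix a smooth $\chi$ supported in $[1,2]$ with $\int\chi=1$, and put $\psi(\tau)=\tau\chi(\tau)$. Then $E_0^\chi*u=u$ and $\frac d{ds}(E_s^\chi*u)=iE_s^\psi*\mathbf Fu$. With $s_*=t/C_1\ge1$,
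$$u(0)=(E_{s_*}^\chi*u)(0)-i\int_0^{s_*}(E_s^\psi*\mathbf Fu)(0)\,ds.$$
By Lemma 9(b), the first term has modulus at most $Ckt^{-1-1/m}$.

The function $\mathbf Fu$ has at most $Ck$ nonzero values. It is bounded by $2\varepsilon$ on $Q_t$ and by $C$ everywhere. For $s\le1$, Lemma 9(a) bounds the integrand by $C\varepsilon+Ce^{-\kappa t}$. For $1\le s\le s_*$, split the convolution over $Q_{C_1s}$, the rest of $Q_t$, and the complement of $Q_t$. Lemma 9 bounds the integrand by
$$C\varepsilon s^{-1-1/m}\min\{k,s^2\}+C\varepsilon e^{-\kappa s}+Ce^{-\kappa t}.$$
Splitting the integral at $s=\sqrt k$, we obtain
$$|u(0)|\le C\big(kt^{-1-1/m}+\varepsilon k^{1-1/(2m)}+te^{-\kappa t}\big).$$
This is below $1/2$ if $t$ is a large multiple of $k^{m/(m+1)}$ and $\varepsilon$ is at most a small multiple of $k^{-1+1/(2m)}$. □

### III. Proof of Proposition 4(ii)

We construct a Gaussian beam, which is a version of Knapp's example from Fourier restriction theory.

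Choose $\xi^0\in\Sigma$ with order of contact $m$. After possibly swapping coordinates, $\Sigma$ is parametrised near $\xi^0$ by $\xi^0+(y,\gamma y+\omega(y))$, with $\gamma$ real. Here $\omega$ is real for real $y$, is holomorphic on a neighbourhood of a disc $|y|\le2\rho_0$, and satisfies $|\omega(y)|\le M|y|^m$ on that disc.

Let $t\ge1$ be an integer, and let $C_2\ge e$ be a constant to be fixed below. Put
$$L=t+R,\qquad\ell=2\log(C_2/\varepsilon),\qquad\rho=(\ell/L)^{1/m}.$$
We claim that there is a real $u$ with $\|u\|_\infty=u(0)=1$, with $|\mathbf Fu|\le2\varepsilon$ on $Q_t$, and with
$$|\operatorname{supp}u|\le CL^{1+1/m}\ell^{1-1/m}.\tag{5}$$
If $\rho>\rho_0$, then $L\le C\ell$, and the restriction of $\cos(n\cdot\xi^0)$ to $Q_L$ has these properties.

Suppose that $\rho\le\rho_0$. Put $B=2^mM$, $\Lambda=4(B+1)$ and $X=n_1+\gamma n_2$. Define
$$W(n)=\frac{e^{in\cdot\xi^0}}Z\int_{-1}^1\exp\big(-\Lambda\ell y^2+iX\rho y+in_2\omega(\rho y)\big)\,dy,$$
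where $Z=\int_{-1}^1e^{-\Lambda\ell y^2}dy\ge\kappa\ell^{-1/2}$. This is an average of plane waves with frequencies in $\Sigma$. Hence $\mathbf FW=0$ and $|W|\le1=W(0)$.

Let $n\in Q_L$ satisfy $|X|\rho\ge\Lambda\ell$. Move the contour to the other three sides of the rectangle with vertices $\pm1$ and $\pm1+\frac i2\operatorname{sign}X$. On this contour $|n_2\omega(\rho y)|\le B\ell$. The real part of the exponent is at most

- $-3\Lambda\ell/4+B\ell\le-\ell$ on the two vertical sides;
- $\Lambda\ell/4-\Lambda\ell/2+B\ell=-\ell$ on the horizontal side.

Therefore $|W(n)|\le3e^{-\ell}/Z\le Ce^{-\ell/2}=C\varepsilon/C_2$, with $C$ independent of $C_2$.

Let $u=\operatorname{Re}W$ on $\{n\in Q_L:|X|<\Lambda\ell/\rho\}$, and $u=0$ elsewhere. This set has at most $(2L+1)(2\Lambda\ell/\rho+1)$ points, which gives (5). Moreover $\mathbf Fu=\mathbf F(u-\operatorname{Re}W)$, so $|\mathbf Fu|\le2\varepsilon$ on $Q_t$ once $C_2$ is large enough. This proves the claim.

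By (5), Lemma 1 applies whenever $t\ge1$ and
$$t+R\le\kappa k^{m/(m+1)}\ell^{-(m-1)/(m+1)}.$$
Since $\ell\le C\log(1/\varepsilon)$, the largest such $t$ gives the stated bound. If there is no such $t$, the stated bound is at most a constant. It then follows, for large $k$, from $T(k,\varepsilon)\ge T(k,0)\ge\kappa\sqrt k$. □

### IV. Proof of Proposition 4(iii)

Let $\chi$ be smooth, real, even, supported in $[-2,2]$, and equal to $1$ on $[-1,1]$. Then $w=sE_s^\chi$ is real, and integration by parts in $\tau$ gives $\mathbf Fw=iE_s^{\chi'}$. For large $s$, Lemma 9 yields
$$w(0)\ge\kappa,\qquad\|\mathbf Fw\|_\infty\le Cs^{-1-1/m},\qquad|w|\le Cse^{-\kappa s}\text{ outside }Q_{C_1s}.$$

Restrict $w$ to $Q_{C_1s}$, divide by an entry of largest modulus, and translate that entry to the origin. The result $u$ has at most $Cs^2$ nonzero entries. It satisfies $\|u\|_\infty=u(0)=1$ and $\|\mathbf Fu\|_\infty\le Cs^{-1-1/m}$. Take $s$ to be a small multiple of $\sqrt k$ and apply the last statement of Lemma 1. □
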